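\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\title{Trade-off between size of formulations and size of branch-and-bound trees for the lot-sizing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Shah proved that the standard formulation of the $n$-period lot-sizing problem can require exponentially large branch-and-bound trees. We extend this to all formulations that do not depend on the costs, with branching on the setup variables. If a formulation has $D$ variables and $m\ge D$ inequalities, then some instance needs $2^{\Omega(n^2/(D\log(2m/D)))-1}$ leaves, even with general split disjunctions. For $m\ge 20D$, we match the exponent up to a factor $O(\log(D/n))$. In particular, for the best polynomial-size formulation in the original variables, the worst-case tree size is $2^{\Theta(n/\log n)}$. If only variable disjunctions are allowed, it is $2^{\Theta(n\log\log n/\log n)}$.
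\end{abstract}

\section{Introduction}
\subsection{Branch-and-bound procedure}

The work done by the branch-and-bound procedure~\cite{LD} on a mixed integer linear program depends on the formulation it receives and on the disjunctions it uses. Let $y$ be the vector of integer variables. In a \emph{general} branch-and-bound tree, the two children of a node are created by a split disjunction
\[
(\pi^\top y\le\eta)\ \vee\ (\pi^\top y\ge\eta+1),
\]
with $\pi$ and $\eta$ integral. The tree is \emph{simple} if every $\pi$ is a unit vector. The inequalities collected on the way from the root to a node are its \emph{branching constraints}. A tree \emph{solves} a minimization instance with optimal value $OPT$ if the linear program at each leaf is infeasible or has value at least $OPT$.

\paragraph{Upper bounds on size of branch-and-bound trees.}
Simple trees of polynomial size solve certain random binary programs with a fixed number of constraints~\cite{DDM1}. The paper~\cite{CD} gives problems on which small trees outperform lift-and-project hierarchies, and~\cite{BCDJ} gives conditions under which combining cuts with branching saves an exponential factor.

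\paragraph{Lower bounds on size of branch-and-bound trees.}
Exponential lower bounds appear in~\cite{Jer,Chv} for simple trees and in~\cite{DT,DDM2} for general trees. The paper~\cite{GP} proves a sub-exponential lower bound for general trees on compact pure integer programs. The work closest to ours is that of Dey and Shah~\cite{DS}, which we describe below. Each of these bounds concerns a specified formulation.

The papers~\cite{HWZ,CWZ} do treat all small mixed integer formulations of a problem, and bound the number of integer variables. They rely on the absence of a small linear extended formulation, which lot-sizing does have. Here we bound tree size over all formulations of lot-sizing of a given size.

\subsection{Lot-sizing problem}

Write $[n]=\{1,\dots,n\}$, $x(S)=\sum_{i\in S}x_i$ and $a^+=\max\{a,0\}$; $\log$ has base $2$. Period $i\in[n]$ has demand $d_i\ge0$, unit cost $p_i$ and setup cost $f_i$. With $d_{i,j}=d_i+\dots+d_j$, the uncapacitated lot-sizing problem is to minimize $p^\top x+f^\top y$ subject to $y\in\mathbb Z^n$ and
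\begin{equation}\label{eq:std}
\begin{gathered}
x([l])\ge d_{1,l}\quad (l\in[n-1]),\qquad x([n])=d_{1,n},\\
0\le x_i\le d_{i,n}\,y_i,\qquad 0\le y_i\le 1\qquad(i\in[n]).
\end{gathered}
\end{equation}
Let $X$ be its feasible set, and let $s_l=x([l])-d_{1,l}$ denote the stock after period $l$.

Dynamic programming solves the problem in polynomial time~\cite{WW}. Barany, Van Roy and Wolsey~\cite{BVW} proved that $\conv(X)$ is described by~\eqref{eq:std} together with the \emph{$(l,S)$ inequalities}
\begin{equation}\label{eq:lS}
\sum_{i\in S}(x_i-d_{i,l}\,y_i)\le s_l\qquad(l\in[n],\ S\subseteq[l]).
\end{equation}
The facility location formulation of Krarup and Bilde~\cite{KB} needs no branching either, and has $\Theta(n^2)$ variables and inequalities. Van Vyve and Wolsey~\cite{VW} proposed smaller, truncated extended formulations, in which a parameter trades size against strength.

Dey and Shah~\cite{DS} showed that for $d_j=f_j=1$ and $p_j=n-j+1$, general trees built on~\eqref{eq:std} need $2^{n/2-1}$ leaves. This bound is sensitive to the formulation. Their objective equals $n(n+1)/2+\sum_l(s_{l-1}+y_l)$, its optimal value is $n(n+1)/2+n$, and the $(l,\{l\})$ inequality reads $s_{l-1}+y_l\ge1$. Thus $n$ cuts solve their instance at the root. We ask how much of the lower bound survives when the formulation is chosen as well as possible.

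A \emph{formulation} is a polyhedron $Q$ in variables $(x,y,u)$ whose points with integral $y$ project onto $X$. The auxiliary variables $u$ are continuous, and $Q$ is \emph{in the original space} if there are none. We count variables and inequalities; equations are free. Two restrictions apply throughout.
\begin{itemize}
\item The formulation may depend on the demands but not on the costs. Otherwise one could simply add $p^\top x+f^\top y\ge OPT$. In particular, we do not cover cuts separated after the costs are known.
\item As in~\cite{DS}, the disjunctions involve only $y$. The tree may depend on the costs in any way.
\end{itemize}
In the following statements, $c$ and $c'$ are positive absolute constants, which we have not optimized.

\begin{theorem}\label{thm:1}
Let $d_j=1$ for all $j\in[n]$, and let $2n\le D\le m$. For every formulation with at most $D$ variables and at most $m$ inequalities, there are costs $p,f\in\{0,\dots,n\}^n$ for which every general branch-and-bound tree solving the instance has at least
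\[
2^{\,c\,n^2/(D\log(2m/D))\,-\,1}
\]
leaves.
\end{theorem}

For~\eqref{eq:std} this gives $2^{\Omega(n)}$. The exponent falls to a constant at $D=2n$, $m\approx 2^n$ and at $D\approx m\approx n^2$, which are the sizes of the formulations in~\cite{BVW} and~\cite{KB}. The next theorem shows that the exponent has the right order whenever $D=O(n)$ and $m\ge20D$. For larger $D$, a factor $\log(D/n)$ remains between the two exponents.

\begin{theorem}\label{thm:2}
Let $d\ge0$, $D\ge2n$ and $m\ge20D$. There is a formulation with at most $D$ variables and at most $m$ inequalities such that, for all costs, some general branch-and-bound tree with at most
\[
(D/n)^{\,c'\,n^2/(D\log(2m/D))}
\]
leaves solves the instance. For $D=2n$, the formulation consists of~\eqref{eq:std} and some $(l,S)$ inequalities.
\end{theorem}

So for $40n\le m\le2^{o(n)}$, the best formulation in the original space with $m$ inequalities has worst-case tree size $2^{\Theta(n/\log(m/n))}$. In that space, the least possible sum of the number of inequalities and the worst-case number of leaves is $2^{\Theta(\sqrt n)}$. With auxiliary variables, both numbers can be polynomial only if there are $\Omega(n^2/\log^2n)$ variables.

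We also determine the trade-off for simple trees in the original space. It shows that Theorem~\ref{thm:2} needs general disjunctions.

\begin{theorem}\label{thm:3}
Let $n\ge2$ and $n^2\le m\le2^{n/100}$. Consider formulations in the original space with at most $m$ inequalities.
\begin{enumerate}[label=(\alph*)]
\item For unit demands and every such formulation, there are costs $p,f\in\{0,\dots,n\}^n$ for which every simple tree solving the instance has at least $2^{cn\log\log m/\log m}$ leaves.
\item For all $d\ge0$ there is such a formulation with which, for all costs, some simple tree with at most $2^{c'n\log\log m/\log m}$ leaves solves the instance.
\end{enumerate}
\end{theorem}

The three theorems are proved in the next three sections.

\section{Proof of Theorem~\ref{thm:1}}\label{sec:1}

As in~\cite{DS}, we use many optimal solutions, assembled from independent choices in disjoint blocks of periods. We cannot exhibit a fractional point of an unknown formulation, so we examine the dual certificates of the leaves instead, in the spirit of Yannakakis~\cite{Yan}. The costs hide a random $(l,S)$ inequality in each block. The certificate of a leaf that contains many optimal solutions must identify most of these inequalities, and a small formulation cannot do so.

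We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A sum of $\nu$ independent $0/1$ variables is at least $\epsilon\nu$ above its mean with probability at most $e^{-2\epsilon^2\nu}$, and likewise below its mean (Hoeffding's inequality).
\item For reals $0<\Delta\le M$, a set of size at most $M$ has at most $(eM/\Delta)^\Delta$ subsets of size at most $\Delta$.
\item Let $Z,Z'$ be sets of columns of a matrix. The rows that vanish on $Z$, restricted to $Z'$, have rank at most $\rank(Z\cup Z')-\rank(Z)$.
\end{enumerate}

\subsection{The instances}\label{sec:inst}

Let $k\ge2$ be an integer, to be fixed later. Form $B=\lfloor n/(2k+1)\rfloor$ disjoint blocks of $2k+1$ consecutive periods. Inside a block we number the periods $0,1,\dots,2k$, and call $1,\dots,k$ the \emph{candidates}. Given $l_b\in\{0,\dots,k-1\}$ and $S_b\subseteq[k]$ for each block $b$, define
\begin{equation}\label{eq:obj}
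OBJ=\sum_{b=1}^B\Big(s_{k+l_b}-\sum_{i\in S_b}\big(x_i-(k+l_b-i+1)\,y_i\big)\Big),
\end{equation}
where the $b$-th term uses the numbering of block $b$. Up to an additive constant, $OBJ=p^\top x+f^\top y$ with integers $0\le p_i\le B$ and $0\le f_i\le2k$. We take $OBJ$ as the objective.

For $i,j\in\{0,\dots,k\}$, \emph{plan $(i,j)$} for a block is the following. Period $0$ produces the demand of periods $0,\dots,i-1$, period $i$ produces the demand of periods $i,\dots,k+j$, and each later period produces its own demand.

A \emph{standard solution} follows one plan in each block, and lets each period outside the blocks produce its own demand. It has $y=1$ in all periods that are not candidates. In a block with plan $(i,j)$, it has $y_i=1$, and it may have $y=1$ on other candidates outside $S_b$, which we call \emph{idle}. All remaining candidates have $y=0$.

\begin{claim}\label{cl:cost}
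In a standard solution, a block $b$ with plan $(i,j)$ contributes $(l_b-j)^+$ to $OBJ$ if $i\in S_b$, and $(j-l_b)^+$ otherwise. The minimum of $OBJ$ over $X$ is $0$.
\end{claim}
\begin{proof}
We have $s_{k+l_b}=(j-l_b)^+$. The inner sum in~\eqref{eq:obj} is $j-l_b$ if $i\in S_b$, and $0$ otherwise. This proves the first statement. By~\eqref{eq:lS}, $OBJ\ge0$ on $X$, and using plan $(0,0)$ in every block gives $OBJ=0$.
\end{proof}

Let $Q$ be the formulation, and write its inequalities as $h_r(z)\ge0$, where $z=(x,y,u)$ and $h_r$ is affine. Fix a preimage in $Q$ of each point of $X$, and identify the point with its preimage.

Consider a tree that solves the instance, and a leaf whose linear program is feasible. By linear programming duality, there are multipliers $\lambda_r\ge0$ and an affine function $g(y)$ such that
\begin{equation}\label{eq:cert}
OBJ(z)=\sum_r\lambda_rh_r(z)+g(y)\qquad\text{for all }z\in Q,
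\end{equation}
and $g(y)\ge0$ whenever $y$ satisfies the branching constraints of the leaf. Indeed, $g$ is the value of the leaf plus a nonnegative combination of the slacks of these constraints. We fix one such \emph{certificate} for every feasible leaf.

\subsection{A claim about matrices}

Let $G$ be a real matrix with columns indexed by $C\times\{0,\dots,k\}$, where $C$ is a finite set. For $N\subseteq C$, let $G[N,l]$ be the submatrix with columns $N\times\{0,\dots,l\}$. For a set $R$ of rows and $l<k$, put
\[
J_l(R)=\{i\in C:\ \text{some row of $R$ is nonzero in column }(i,l+1)\}.
\]
Given parameters $0<\rho\le\mu$, we say that $G$ \emph{recognizes} $(N,l)$ if
\begin{enumerate}[label=(\roman*)]
\item $G[N,l]$ has rank at most $\rho$ and has at most $\mu$ nonzero rows, and
\item some set $R$ of zero rows of $G[N,l]$ satisfies $N\subseteq J_l(R)$ and $|J_l(R)\setminus N|\le k/48$.
\end{enumerate}

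\begin{claim}\label{cl:matrix}
Suppose that $k\ge300$, $|C|\ge k/2$ and $\rho\ln(e\mu/\rho)\le10^{-4}k^2$. Choose $N\subseteq C$ and $l\in\{0,\dots,k-1\}$ uniformly and independently. Then $G$ recognizes $(N,l)$ with probability at most $1/2$.
\end{claim}
\begin{proof}
We use a form of the double sampling argument of~\cite{VC}. Let $\Delta=32\rho/k$ and $M=32\mu/k$, so that
\[
\Delta\le\Delta\ln(eM/\Delta)\le0.0032\,k.
\]
Form $N'$ by keeping each element of $N$ independently with probability $1/2$. Let $\Pi$ be the set of rows that are zero in $G[N',l]$ but not in $G[N',l+1]$.

\emph{Step 1.} Fix $N$ and $N'$. The rank of $G[N,l]$ is nondecreasing in $l$. Hence there are at most $\rho/\Delta+1=k/32+1$ values of $l$ at which it is at most $\rho$ and then increases by more than $\Delta$. The same count applies to the number of nonzero rows of $G[N',l]$, with $\mu$ and $M$ in place of $\rho$ and $\Delta$. So outside an event of probability $2(1/32+1/k)\le1/8$, condition (i) implies
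\begin{equation}\label{eq:incr}
\rank G[N,l+1]-\rank G[N,l]\le\Delta\qquad\text{and}\qquad|\Pi|\le M.
\end{equation}

\emph{Step 2.} Fix a recognized pair $(N,l)$ satisfying the first inequality of~\eqref{eq:incr}, and a set $R$ as in (ii). By (F3), the rows of $R$ restricted to $N\times\{l+1\}$ have rank at most $\Delta$. Choose $R^*\subseteq R$ giving a basis of these restricted rows, without reference to $N'$. Then $|R^*|\le\Delta$. Also $N\subseteq J_l(R^*)$, because a column of $N\times\{l+1\}$ that vanishes on $R^*$ vanishes on $R$.

For $r\in R^*$, let $\nu_r=|N\cap J_l(\{r\})|$. The row $r$ lies outside $\Pi$ exactly when $N'$ misses these $\nu_r$ elements. Hence, over the choice of $N'$,
\[
\mathbb E\,|N\setminus J_l(R^*\cap\Pi)|\le\sum_{r\in R^*}\nu_r2^{-\nu_r}\le\Delta/2.
\]
By Markov's inequality, the size of this set exceeds $4\Delta$ with probability at most $1/8$. Note that $4\Delta\le k/48$. So outside an event of total probability at most $1/4$, recognition implies
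\begin{equation}\label{eq:event}
|\Pi|\le M,\quad\text{and}\quad|N\,\triangle\,J_l(R')|\le k/24\ \text{ for some }R'\subseteq\Pi\text{ with }|R'|\le\Delta.
\end{equation}

\emph{Step 3.} We bound the probability of~\eqref{eq:event}. By (F1), $|C\setminus N'|\ge|C|/2\ge k/4$ except with probability $e^{-k/16}$. Condition on $(N',l)$ with $|C\setminus N'|\ge k/4$ and $|\Pi|\le M$. This determines $\Pi$, and by (F2) there are at most $e^{0.0032k}$ choices of $R'$.

Each element of $C\setminus N'$ now lies in $N$ independently with probability $1/3$. For fixed $R'$, it therefore lies in $N\,\triangle\,J_l(R')$ with probability at least $1/3$. By (F1) with $\epsilon=1/6$, we have $|N\,\triangle\,J_l(R')|\le k/24$ with probability at most $e^{-k/72}$. So~\eqref{eq:event} has probability at most $e^{-k/16}+e^{-k/100}<1/4$.
\end{proof}

\subsection{Counting the leaves}

Set
\[
k=\big\lceil2\cdot10^7\,(D/n)\ln(em/D)\big\rceil.
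\]
Suppose that every objective~\eqref{eq:obj} has a tree with at most $T$ leaves that solves it. Fix these trees and their certificates. Theorem~\ref{thm:1} follows once we show
\begin{equation}\label{eq:goal}
T\ge\tfrac12\,e^{n/(1440k)}.
\end{equation}
This is trivial if $n<300k$, so assume $n\ge300k$. Then $B\ge n/(3k)\ge100$. Put $\rho=400D/B$ and $\mu=400m/B$. These values satisfy the hypothesis of Claim~\ref{cl:matrix}, since
\[
\rho\ln(e\mu/\rho)\le1200\,k\,(D/n)\ln(em/D)\le10^{-4}k^2.
\]

We draw an objective and an optimal solution at random. All the following choices are independent. In each block $b$:
\begin{itemize}
\item choose $l_b\in\{0,\dots,k-1\}$ and $a_b\in[2k]$ uniformly;
\item put each candidate in $S_b$, in a set $A_b$, or in neither, each with probability $1/3$.
\end{itemize}
Let $i_b=a_b$ if $a_b\in S_b$, and $i_b=0$ otherwise. Let $z^*$ be the standard solution that, in block $b$, has idle set $A_b$ and follows plan $(i_b,k)$ if $i_b\ne0$ and plan $(0,0)$ if $i_b=0$. Claim~\ref{cl:cost} gives $OBJ(z^*)=0$. Its setup vector $y^*$ satisfies the branching constraints of exactly one leaf $\mathcal N^*$ of the tree for the drawn objective.

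For a feasible leaf, let $g_{b,i}$ be the coefficient in $g$ of the setup variable of candidate $i$ in block $b$. Call block $b$ \emph{loose} at this leaf if
\[
g_{b,i}=0\ \text{ for }i\in[k]\setminus S_b,\qquad g_{b,i}\le0\ \text{ for }i\in S_b,\qquad|E_b|\le k/48,
\]
where $E_b=\{i\in S_b:g_{b,i}<0\}$. Let $\mathcal E$ be the event that at least $B/5$ blocks are not loose at $\mathcal N^*$.

\begin{claim}\label{cl:small}
$\Pr[\mathcal E]\le T\,e^{-B/480}$.
\end{claim}
\begin{proof}
Condition on all $l_b$ and $S_b$, which fixes the tree. The sets $A_b$ and the indices $i_b$ are then mutually independent. Each $A_b$ is a uniform subset of $[k]\setminus S_b$. Each $i_b$ takes every value in $S_b$ with probability $1/(2k)$, and is $0$ with probability at least $1/2$.

Fix a feasible leaf. By~\eqref{eq:cert}, every possible $y^*$ has $g(y^*)\le0$. So if this leaf is $\mathcal N^*$, then $g(y^*)=0$ and $y^*$ maximizes $g$ among its possible values. As $g$ is affine, every $A_b$ and every $i_b$ must then maximize its own contribution to $g$.

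Suppose that $b$ is not loose. There are three cases.
\begin{enumerate}[label=(\alph*)]
\item $g_{b,i}\ne0$ for some $i\notin S_b$. Then maximality dictates whether $i\in A_b$, and this holds with probability $1/2$.
\item $g_{b,i}>0$ for some $i\in S_b$. Then maximality requires $i_b\ne0$, which has probability at most $1/2$.
\item $|E_b|>k/48$. Then maximality requires $i_b\notin E_b$, which has probability at most $95/96$.
\end{enumerate}
So a leaf at which at least $B/5$ blocks are not loose is $\mathcal N^*$ with probability at most $(95/96)^{B/5}\le e^{-B/480}$. Summing over the leaves proves the claim.
\end{proof}

To bound $\Pr[\mathcal E]$ from below, we reveal the solution before the objective. Let $V=(A_b,a_b,i_b)_{b\in[B]}$, and put
\[
C_b=[k]\setminus(A_b\cup\{a_b\}),\qquad N_b=C_b\setminus S_b.
\]
Given $V$, the sets $N_b\subseteq C_b$ and the numbers $l_b$ are uniform and mutually independent.

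For $i\in C_b$ and $0\le j\le k$, let $z^{b,i,j}$ be the standard solution obtained from $z^*$ by changing the plan of block $b$ to $(i,j)$ and keeping the idle sets. Let $H$ be the matrix with entry $h_r(z^{b,i,j})$ in row $r$ and column $(b,i,j)$. It is nonnegative and depends only on $V$. It has at most $m$ rows, and its rank is at most $D+1\le2D$ because the $h_r$ are affine.

Define the column sets $Z_b=\{b\}\times N_b\times\{0,\dots,l_b\}$, and $Z_K=\bigcup_{b\in K}Z_b$ for $K\subseteq[B]$. For $b\notin K$, let $H^{K,b}$ be the submatrix of $H$ formed by the rows that vanish on $Z_K$ and all the columns of block $b$. Call $b$ \emph{$K$-recognized} if $H^{K,b}$ recognizes $(N_b,l_b)$.

The next claim summarizes a certificate by a small, greedily chosen set, an idea familiar from the container method~\cite{KW}.

\begin{claim}\label{cl:greedy}
For every outcome there is $K\subseteq[B]$ with $|K|\le B/100$ such that every block outside $K$ that is loose at $\mathcal N^*$ is $K$-recognized.
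\end{claim}
\begin{proof}
Define
\[
\phi(K)=\frac{\rank(Z_K)}{2D}+\frac{\text{number of rows of $H$ not vanishing on }Z_K}{2m}.
\]
Both terms are monotone in $K$, and $0\le\phi\le2$. Start from $K=\emptyset$, and add a loose block as long as one increases $\phi$ by more than $200/B$. This stops with $|K|\le B/100$. Adding any further loose block $b$ would increase the rank by at most $\rho$ and the number of nonvanishing rows by at most $\mu$. By (F3), $H^{K,b}$ satisfies (i) for $(N_b,l_b)$.

For (ii), take the certificate of $\mathcal N^*$ and let $R=\{r:\lambda_r>0\}$. Let $b$ be any loose block. We saw in the proof of Claim~\ref{cl:small} that $g(y^*)=0$ and $i_b\notin E_b$. Hence $g_{b,i_b}=0$ if $i_b\ne0$, and the value of $g$ at $z^{b,i,j}$ is $g_{b,i}$. Now~\eqref{eq:cert} and Claim~\ref{cl:cost} give
\[
\sum_{r\in R}\lambda_rh_r(z^{b,i,j})=
\begin{cases}
(j-l_b)^+&\text{if }i\in N_b,\\
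(l_b-j)^+&\text{if }i\in C_b\setminus(N_b\cup E_b).
\end{cases}
\]
All terms on the left are nonnegative. So the rows of $R$ vanish on $Z_b$ for every loose $b$, and in particular on $Z_K$. Taking $j=l_b+1$ shows that, for loose $b\notin K$, we have $N_b\subseteq J_{l_b}(R)\subseteq N_b\cup E_b$ in $H^{K,b}$. This is (ii).
\end{proof}

\begin{claim}\label{cl:large}
With probability at least $1/2$, for every $K\subseteq[B]$ with $|K|\le B/100$, at least $B/5$ blocks outside $K$ are not $K$-recognized.
\end{claim}
\begin{proof}
If $|C_b|<k/2$, then $|A_b|\ge k/3+k/10$. By (F1), this has probability at most $e^{-k/50}<1/100$. By Markov's inequality, with probability at least $9/10$ there are at most $B/10$ such blocks. Condition on a value of $V$ with this property.

Fix $K$, and condition also on $(N_b,l_b)_{b\in K}$. This determines all the matrices $H^{K,b}$. At least $4B/5$ blocks outside $K$ have $|C_b|\ge k/2$. By Claim~\ref{cl:matrix}, each of them fails to be $K$-recognized with probability at least $1/2$, independently of the others. By (F1) with $\epsilon=1/4$, fewer than $B/5$ of them fail with probability at most $e^{-B/10}$.

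By (F2), there are at most $(100e)^{B/100}\le e^{0.06B}$ sets $K$. So the event in the claim has probability at least $\frac9{10}(1-e^{-0.04B})\ge\frac12$.
\end{proof}

Claims~\ref{cl:greedy} and~\ref{cl:large} give $\Pr[\mathcal E]\ge1/2$. Together with Claim~\ref{cl:small} and $B\ge n/(3k)$, this yields~\eqref{eq:goal} and proves Theorem~\ref{thm:1}.

\section{Proof of Theorem~\ref{thm:2}}\label{sec:2}

\subsection{The formulation}

Let
\[
v=\lfloor D/n\rfloor-1,\qquad t=\lfloor\log_{20}(m/D)\rfloor,\qquad w=vt.
\]
Then $v,t\ge1$ and $w=\Omega\big((D/n)\log(2m/D)\big)$. Following the idea of~\cite{VW}, we enforce the $(l,S)$ inequalities in which $S$ lies within the last $w$ periods up to $l$. We also allow $S$ to contain a few earlier periods, and this is what makes the trees small enough.

Call $F\subseteq[l-w]$ \emph{$l$-sparse} if $F=\emptyset$ or $|F|\,(l-\min F+1)\le t^2$. Here $[l-w]=\emptyset$ if $l\le w$. The number of $l$-sparse sets is at most
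\[
1+\sum_{j\ge1}\binom{\lfloor t^2/j\rfloor}{j}\le\sum_{j\ge0}\Big(\frac{t^j}{j!}\Big)^2\le e^{2t}.
\]
For $l\in[n]$ and $j\in[v]$, let $\Gamma_{l,j}=\{i\in[n]:l-jt<i\le l-(j-1)t\}$. For every $l\in[n]$, we add to~\eqref{eq:std} the variables $u_{l,2},\dots,u_{l,v}$ and the inequalities
\begin{align*}
\sum_{i\in S}(x_i-d_{i,l}\,y_i)&\le u_{l,j}&&(2\le j\le v,\ S\subseteq\Gamma_{l,j}),\\
\sum_{i\in S\cup F}(x_i-d_{i,l}\,y_i)+\sum_{j=2}^vu_{l,j}&\le s_l&&(S\subseteq\Gamma_{l,1},\ F\text{ $l$-sparse}).
\end{align*}
Call the resulting polyhedron $Q$. By~\eqref{eq:lS}, each point of $X$ extends to a point of $Q$ with $u_{l,j}=\sum_{i\in\Gamma_{l,j}}(x_i-d_{i,l}y_i)^+$, so $Q$ is a formulation. It has $(v+1)n\le D$ variables, and at most
\[
n\big(5+(v-1)2^t+15^t\big)\le nv\,20^t\le m
\]
inequalities. Adding up its inequalities shows that
\begin{equation}\label{eq:implied}
Q\text{ satisfies the $(l,S)$ inequality whenever $S\cap[l-w]$ is $l$-sparse.}
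\end{equation}
If $w\ge n$, this covers all of~\eqref{eq:lS} and the root solves every instance. So assume $w<n$.

\subsection{The tree}

Fix the costs, and order the periods by nondecreasing $p_i$. For an integer $\theta\ge0$, which we call a \emph{threshold}, let $P_\theta$ consist of the first $\min\{\theta,n\}$ periods in this order. Given $y\in[0,1]^n$, define
\[
l(\theta)=\max\{l\in\{0,\dots,n\}:y(P_\theta\cap[l])<1\},\qquad S(\theta)=\{i\in P_\theta\cap[l(\theta)]:y_i>0\}.
\]

\begin{claim}\label{cl:prune}
Suppose that $(x,y)$ satisfies~\eqref{eq:std}, and satisfies the $(l(\theta),S(\theta))$ inequality for every $\theta\in[n]$ with $l(\theta)\ge1$. Then $p^\top x+f^\top y\ge OPT$.
\end{claim}
\begin{proof}
Let $U_{\theta,j}=\min\{1,y(P_\theta\cap[j])\}$. For $\theta\in[n]$ and $l=l(\theta)$, since $y_i=0$ forces $x_i=0$, we have
\begin{equation}\label{eq:U}
x(P_\theta)\le x(S(\theta))+d_{l+1,n}-s_l\le\sum_{i\in S(\theta)}d_{i,l}\,y_i+d_{l+1,n}=\sum_jd_jU_{\theta,j}.
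\end{equation}
The case $\theta=n$ shows that $U_{n,j}=1$ whenever $d_j>0$.

If $i$ is the $\theta$-th period in the order, put $\alpha_{ij}=U_{\theta,j}-U_{\theta-1,j}$ and $x'_i=\sum_jd_j\alpha_{ij}$. Then $0\le\alpha_{ij}\le y_i$, with $\alpha_{ij}=0$ for $j<i$, and $\sum_i\alpha_{ij}=1$ when $d_j>0$. So the stock of $x'$ after any period $l$ is $s'_l=\sum_{i\le l<j}d_j\alpha_{ij}$, and $(x',y)$ satisfies~\eqref{eq:std}. For $S\subseteq[l]$,
\[
\sum_{i\in S}(x'_i-d_{i,l}\,y_i)\le\sum_{i\in S}\sum_{j>l}d_j\alpha_{ij}\le s'_l.
\]
By~\cite{BVW}, $(x',y)\in\conv(X)$, so its cost is at least $OPT$. Finally, \eqref{eq:U} says that $x(P_\theta)\le x'(P_\theta)$ for all $\theta$, with equality for $\theta=n$. Summation by parts gives $p^\top x\ge p^\top x'$.
\end{proof}

Let $q=\lceil n/w\rceil$. A threshold $\theta$ is \emph{located at} $a\in[q+1]$ at a node if all feasible points of the node satisfy
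\[
y(P_\theta\cap[(a-1)w])=0\qquad\text{and, if }a\le q,\qquad y(P_\theta\cap[aw])\ge1.
\]
At the root, $0$ is located at $q+1$.

\begin{claim}\label{cl:walk}
Let $\theta_0\le\theta_1\le\dots\le\theta_\tau$ and $1\le a'\le a$. Suppose that at some node $\theta_0$ is located at $a$, and all feasible points satisfy $y(P_{\theta_\tau}\cap[(a'-1)w])=0$. Then we can attach a subtree with at most $\binom{\tau+a-a'}{\tau}$ leaves, at each of which $\theta_1,\dots,\theta_\tau$ are located at some $a\ge a_1\ge\dots\ge a_\tau\ge a'$.
\end{claim}
\begin{proof}
Start with $(j,\hat a)=(1,a)$. We maintain that $\hat a=q+1$ or $y(P_{\theta_j}\cap[\hat aw])\ge1$. While $j\le\tau$ and $\hat a>a'$, branch on
\[
y(P_{\theta_j}\cap[(\hat a-1)w])\le0\quad\vee\quad y(P_{\theta_j}\cap[(\hat a-1)w])\ge1.
\]
In the first child $\theta_j$ is located at $\hat a$, and we increase $j$ by one. In the second child we decrease $\hat a$ by one. If $\hat a$ reaches $a'$, all remaining thresholds are located at $a'$. Different leaves give different nonincreasing sequences $(a_1,\dots,a_\tau)$, and there are $\binom{\tau+a-a'}{\tau}$ such sequences.
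\end{proof}

Let $\delta=\lceil t/v\rceil$ and $\tau=\lfloor n/\delta\rfloor+1$. We build the tree in two phases.
\begin{enumerate}
\item Use Claim~\ref{cl:walk}, with $a=q+1$ and $a'=1$, to locate $\delta,2\delta,\dots,\tau\delta$. This creates at most $\binom{\tau+q}{q}$ leaves.
\item Below each of these leaves, do the following for $i=0,\dots,\tau-1$ in turn. Let $i\delta$ and $(i+1)\delta$ be located at $a$ and $a'$, and put $L=a-a'+1$. Use Claim~\ref{cl:walk} to locate the thresholds $i\delta+\lfloor j\delta/L\rfloor$ for $j=1,\dots,L-1$. This multiplies the number of leaves by at most $\binom{2L-2}{L-1}\le4^{a-a'}$.
\end{enumerate}
The differences $a-a'$ in the second phase add up to at most $q$. Also $\tau\le v^2q+1\le2v^2q$. So the number of leaves is at most
\[
\binom{\tau+q}{q}4^q\le(12e\,v^2)^q\le(6v)^{2q}\le(D/n)^{16n/w},
\]
which is the bound in Theorem~\ref{thm:2}.

We now check that the tree solves the instance. Take a feasible point of a leaf and $\theta\in[n]$. Let $l=l(\theta)$ and $F=S(\theta)\cap[l-w]$. By~\eqref{eq:implied} and Claim~\ref{cl:prune}, it suffices to show that $F$ is $l$-sparse. Assume $F\ne\emptyset$.

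Choose $i$ with $i\delta\le\theta<(i+1)\delta$, and let $a,a',L$ be as in the second phase. Let $\theta_0$ be the largest of the thresholds $i\delta+\lfloor j\delta/L\rfloor$, $0\le j<L$, that is at most $\theta$. It is located at some $a_0\le a$, and
\[
\theta-\theta_0\le\lceil\delta/L\rceil-1\le(\delta-1)/L.
\]
We have $l\le a_0w$. This is trivial if $a_0=q+1$, and otherwise follows from $y(P_\theta\cap[a_0w])\ge1$. Hence $F\subseteq[(a_0-1)w]$. Since $y$ is positive on $F$, the set $F$ misses $P_{\theta_0}$, and so $|F|\le(\delta-1)/L$.

Because $(i+1)\delta$ is located at $a'$, we also have $\min F>(a'-1)w$. Hence $l-\min F+1\le Lw$, and
\[
|F|\,(l-\min F+1)\le(\delta-1)w\le t^2.
\]
So $F$ is $l$-sparse, and Theorem~\ref{thm:2} is proved.

\section{Proof of Theorem~\ref{thm:3}}

The hypotheses force $n>2000$.

\paragraph{Part (a).}
Use the instances of Section~\ref{sec:inst} with $k=4\lceil3\ln m\rceil$ and all $l_b=1$. Since $m\le2^{n/100}$, we have $2k+1\le n$, and so $B=\Omega(n/\log m)$.

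Consider a block $b$. Let $\beta_{r,i}$ be the coefficient in $h_r$ of the variable $x_i$ of this block, and put
\[
Y_r=\{i\in[k]:\beta_{r,i}=\beta_{r,k+2}\}.
\]
Choose $S_b$ so that $|S_b\,\triangle\,Y_r|>k/4$ for every $r$. This is possible because, by (F1), a uniformly random set fails with probability at most $me^{-k/8}<1$.

Take a simple tree that solves this instance. For $(i_1,\dots,i_B)\in[k]^B$, the standard solution with plans $(i_b,1)$ and no idle candidates is optimal by Claim~\ref{cl:cost}. The tuples whose solutions lie in a given leaf form a product $I_1\times\dots\times I_B$.

\begin{claim}\label{cl:simple}
If this product is nonempty, then $|I_b|<3k/4$ for every $b$.
\end{claim}
\begin{proof}
Take the certificate~\eqref{eq:cert} of the leaf, and let $R=\{r:\lambda_r>0\}$. Let $i\in I_b$, and take a solution from the product with $i_b=i$. At this solution $g=0$, and $h_r=0$ for all $r\in R$.

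Changing the plan of block $b$ to $(i,2)$ or to $(i,0)$ leaves $y$ unchanged and moves one unit of production. As there are no auxiliary variables, for $r\in R$ the new values of $h_r$ are respectively
\[
\beta_{r,i}-\beta_{r,k+2}\ge0\qquad\text{and}\qquad\beta_{r,k+1}-\beta_{r,i}\ge0.
\]
If $i\in S_b$, the first new solution has $OBJ=0$, so $\beta_{r,i}=\beta_{r,k+2}$ for all $r\in R$. If $i\notin S_b$, the second one has $OBJ=0$, so $\beta_{r,i}=\beta_{r,k+1}$ for all $r\in R$. In both cases the two objective values add up to $1$, which gives
\[
\sum_{r\in R}\lambda_r(\beta_{r,k+1}-\beta_{r,k+2})=1.
\]
So some $r\in R$ has $\beta_{r,k+1}\ne\beta_{r,k+2}$. For this $r$ we get $Y_r\cap I_b=S_b\cap I_b$. The claim follows from the choice of $S_b$.
\end{proof}

For each $\nu\in[k/4]^B$, walk from the root to a leaf as follows. Suppose the current node branches on $(y_i\le0)\vee(y_i\ge1)$, where $i$ is a candidate of block $b$ that has not yet been given a value. Give it the value $1$ if it is the $\nu_b$-th candidate of block $b$ to receive a value, give it the value $0$ otherwise, and move to the corresponding child. At any other node there is a child that agrees with the values given so far, allows $y=1$ on non-candidates, and allows both $0$ and $1$ on the remaining candidates. Move to that child.

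At the leaf we reach, each block either has exactly one candidate with value $1$, or has none and has fewer than $k/4$ candidates with value $0$. So the product $I_1\times\dots\times I_B$ is nonempty, and Claim~\ref{cl:simple} rules out the second alternative. Thus $\nu$ can be read off from the path. The tree therefore has at least $(k/4)^B=2^{\Omega(n\log\log m/\log m)}$ leaves.

\paragraph{Part (b).}
Use the formulation of Section~\ref{sec:2} with $D=2n$. Since $m\ge n^2$, we have $w=t=\Theta(\log m)$. Process the windows $\{(a-1)w+1,\dots,aw\}\cap[n]$ for $a=1,\dots,q$. Within a window, branch on the variables $y_i$ in the order that defines the sets $P_\theta$. Move to the next window as soon as a variable is set to $1$ or the window is exhausted. This simple tree has at most $(w+1)^q=2^{O(n\log\log m/\log m)}$ leaves.

At a leaf, each threshold $\theta$ is located at the first $a$ for which a period of $P_\theta$ in window $a$ was set to $1$, or at $a=q+1$ if there is none. So every feasible point has $l(\theta)\le aw$, and hence $S(\theta)\cap[l(\theta)-w]=\emptyset$. By~\eqref{eq:implied} and Claim~\ref{cl:prune}, the tree solves the instance.

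\end{document}
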